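\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf
A Short Proof of the Error Bound for Robust Online Covariance Estimation Under Arbitrary Data Corruption
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
The online trimmed inner product of Yao and Sundaram estimates a covariance matrix from a Gaussian data stream in which an adversary replaces a fraction of the samples. In this work, we give a short and self-contained proof of their main error bound. Instead of estimating the bias, the fluctuation, and the effect of corruption separately, we bound the exponential of each trimmed sample by a quadratic in the clean sample plus an indicator. The resulting bound holds at all time steps simultaneously, has a smaller constant, and needs only a finite variance. We also show how it carries over to precision estimation.
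\end{abstract}

\section{Introduction}
Covariance and precision matrices describe how the variables of a system depend on one another. They often have to be learned from data that arrive sequentially and cannot be fully trusted. A classical safeguard is to clip the data at empirical quantiles before averaging \cite{tukey}. Lugosi and Mendelson \cite{LM} analyzed this estimator under adversarial corruption. Yao and Sundaram adapted it to online estimation of means \cite{YSmean} and covariances \cite{YS}. The main theorem of \cite{YS}, its Theorem 1, bounds the error in each entry of the covariance estimate.

The proofs in \cite{LM,YSmean,YS} share one plan. They place the trimming thresholds between population quantiles, bound the bias of trimming, bound the range and variance of the trimmed variable, apply Bernstein's inequality, and add the effect of corruption. More recently, the batch estimator has been analyzed without sample splitting \cite{KP,CHH}, and the variant that discards extreme samples has been analyzed by conditioning on order statistics \cite{OOR}. The arguments in \cite{CHH,OOR} again combine a bias estimate with Bernstein's inequality.

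A separate line of work starts from Catoni's M-estimator \cite{catoni}, whose influence function is designed so that its exponential lies below a quadratic. Bounded influence functions of this kind tolerate corruption \cite{bhatt}. Wang and Ramdas \cite{WR} combined them with Ville's inequality \cite{ville} to obtain guarantees that are uniform in time, given a known variance bound and independent samples from a contaminated distribution.

We observe that Catoni's device can be applied to the trimmed estimator itself, with the unknown variance entering only the analysis. After rescaling, the single function
\[
1+z+z^2+\mathbf{1}_{z<q},
\]
where $q$ is a low quantile, dominates the exponential of a trimmed clean sample $z$. If the sample is corrupted, it still does so up to a factor of $4$. The mean of this function is immediate, so no bias estimate, range or variance estimate for the trimmed variable, or Bernstein inequality is needed. We keep from \cite{LM} the idea of locating the thresholds by counting. The quadratic majorant comes from \cite{catoni}, and its use with Ville's inequality at a scale set by the corruption level comes from \cite{WR}. Our contribution is the pointwise comparison that connects these tools to the trimmed estimator.

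\section{Problem Definition}
Let $X_1,X_2,\ldots\in\mathbb{R}^p$ be independent samples from $\mathcal{N}(0,S^*)$, where $S^*$ is positive definite and $X_k=[x_{1,k},\ldots,x_{p,k}]^T$. For each pair $(i,j)$, the products $s_{ij,k}=x_{i,k}x_{j,k}$ are i.i.d. with mean $S^*_{ij}$. By the Gaussian fourth-moment formula, their variance is
\[
\sigma_{S_{ij}}^2=(S^*_{ij})^2+S^*_{ii}S^*_{jj}.
\]

The estimator receives vectors $\tilde X_k$ and forms the products $\tilde s_{ij,k}=\tilde x_{i,k}\tilde x_{j,k}$. We assume that the stream is \emph{$\eta$-corrupted} for some $\eta\in[0,1/32)$, meaning that
\begin{equation}\label{eqn: budget}
|\{k\le t:\tilde s_{ij,k}\ne s_{ij,k}\}|\le\eta t
\end{equation}
for all $i,j$ and all $t$ from an initialization time $t_0$ onward. The adversary is otherwise unrestricted and may know the entire clean stream. The goal is to estimate $S^*$ and its inverse at every $t\ge t_0$.

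\section{Background}
In this section, we recall the two estimators of \cite{YS} and the bound to be proved.

\subsection{Online Trimmed Inner Product}
Given $\delta\in(0,1)$, set
\begin{equation}\label{eqn: epsilon}
\epsilon=8\eta+12\frac{\log(4/\delta)}{t_0}.
\end{equation}
Sort $\tilde s_{ij,1},\ldots,\tilde s_{ij,t_0}$ in non-decreasing order. Let $\alpha_{ij}$ and $\beta_{ij}$ be the values in positions $\epsilon t_0$ and $(1-\epsilon)t_0$, where a non-integer position may be rounded in either direction. With $\phi_{\alpha,\beta}(s)=\min(\max(s,\alpha),\beta)$, Algorithm 1 of \cite{YS} recursively computes
\begin{equation}\label{eqn: estimator}
\hat S_{ij,t}=\frac1t\sum_{k=1}^t\phi_{\alpha_{ij},\beta_{ij}}(\tilde s_{ij,k}),\qquad t\ge t_0.
\end{equation}

Theorem 1 of \cite{YS} assumes $\delta\in[4e^{-t_0},1)$ and
\[
t_0>\max\left(\frac{3\log(8/\delta)}{2\eta},\frac{12\log(4/\delta)}{0.25-8\eta}\right).
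\]
It asserts that for each entry $(i,j)$, with probability at least $1-\delta$,
\begin{multline}\label{eqn: original}
|\hat S_{ij,t}-S^*_{ij}|\le\left(\sqrt2+\frac{\sqrt6}{9}\right)\sigma_{S_{ij}}\sqrt{\frac{\log(4/\delta)}{t}}\\
+\frac{43\sqrt2}{12}\sigma_{S_{ij}}\sqrt\epsilon,\quad\forall t\ge t_0.
\end{multline}

\subsection{Online Alternating Minimization Algorithm}
The precision estimates in \cite{YS} are computed from a dual variable $\Gamma_t$ of the graphical lasso with penalty $\lambda\ge0$. For a constant step size $\zeta>0$, the iteration starts at $\Gamma_{t_0}=\hat S_{t_0}+\lambda I_p$ and follows
\begin{equation}\label{eqn: dual}
\Gamma_{t+1}=\mathcal{C}_\lambda(\Gamma_t+\zeta\Gamma_t^{-1}-\hat S_{t+1})+\hat S_{t+1},
\end{equation}
where $\mathcal{C}_\lambda$ applies $\phi_{-\lambda,\lambda}$ to each entry. Its target $\Gamma^*$ is a positive definite fixed point of \eqref{eqn: dual} with $S^*$ in place of $\hat S_{t+1}$. The inverse of $\Gamma^*$ solves the graphical lasso for $S^*$ \cite{dalal}.

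\section{Theoretical Analysis}
In this section, we state the covariance bound and then its consequence for the dual variable. The proofs are in the Appendix.

\subsection{Robust Sample Covariance}
The following is our main result.

\begin{theorem}\label{thm: main}
Let $\delta\in(0,1)$ and $t_0>\frac{12\log(4/\delta)}{0.25-8\eta}$, that is, $\epsilon<1/4$. For each entry $(i,j)$, with probability at least $1-\delta$, the estimates \eqref{eqn: estimator} satisfy
\begin{equation}\label{eqn: main}
|\hat S_{ij,t}-S^*_{ij}|\le\frac{11\sqrt2}{4}\sigma_{S_{ij}}\sqrt\epsilon
\end{equation}
simultaneously for all $t\ge t_0$ and all $\eta$-corruptions of the stream.
\end{theorem}

Since $11/4=33/12<43/12$, the right-hand side of \eqref{eqn: main} is smaller than the second term of \eqref{eqn: original} alone. Our hypotheses are a subset of those in \cite{YS}, so Theorem \ref{thm: main} implies Theorem 1 of \cite{YS} in full. Gaussianity is used only to evaluate $\sigma_{S_{ij}}$.

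The proof in \cite{YS} applies Bernstein's inequality at a single time $t$, with thresholds that depend on the first $t_0$ summands. Completing that route requires a step to remove this dependence and a step to cover all $t$. Neither is a separate step here, because our good event involves only fixed functions of the clean samples and already covers all times.

A union bound over the entries shows that, with probability at least $1-p^2\delta$,
\begin{equation}\label{eqn: frobenius}
\sup_{t\ge t_0}\|\hat S_t-S^*\|_F\le\frac{11\sqrt2}{4}\,p\,\sigma_S\sqrt\epsilon,
\end{equation}
where $\sigma_S=\max_{ij}\sigma_{S_{ij}}$. The corresponding corollaries in \cite{YS} are stated almost surely, but a failure probability is unavoidable. For any $K$, with positive probability $x_{1,k}^2>K$ for all $k\le t_0$. Without corruption, this gives $\hat S_{11,t}\ge\alpha_{11}>K$ for all $t\ge t_0$.

\subsection{Robust Sparse Precision Matrix}
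For completeness, we also prove the deterministic bound that transfers covariance errors to the dual variable. It is Theorem 3 of \cite{YS}, with the factor $2$ in front of the sum removed. The contraction rate is that of \cite{rolfs,dalal}.

\begin{theorem}\label{thm: dual}
Let $0<a\le b$. Suppose that $\Gamma^*$ and all $\Gamma_t$, $t\ge t_0$, have their eigenvalues in $[a,b]$, and let $r=\max\{|1-\zeta/a^2|,|1-\zeta/b^2|\}$. Then for all $t\ge t_0$,
\begin{multline}\label{eqn: dual bound}
\|\Gamma_{t+1}-\Gamma^*\|_F\le r^{t+1-t_0}\|\Gamma_{t_0}-\Gamma^*\|_F\\
+\sum_{k=t_0}^t r^{t-k}\|\hat S_{k+1}-S^*\|_F.
\end{multline}
\end{theorem}

If $\zeta<a^2$, then $r<1$ and the first term decays geometrically. On the event \eqref{eqn: frobenius}, the sum is at most the right-hand side of \eqref{eqn: frobenius} divided by $1-r$.

\section{Conclusion and Future Work}
We derived the error bound for the online trimmed inner product from Chebyshev's inequality, one maximal inequality, and one pointwise comparison. A natural next step is to apply the same comparison to thresholds that are updated over time, as in \cite{YSmean}.

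\begin{thebibliography}{99}

\bibitem{tukey}
J.~W. Tukey and D.~H. McLaughlin. Less vulnerable confidence and significance procedures for location based on a single sample: Trimming/Winsorization 1. \emph{Sankhy\=a, Series A}, 25:331--352, 1963.

\bibitem{LM}
G. Lugosi and S. Mendelson. Robust multivariate mean estimation: The optimality of trimmed mean. \emph{The Annals of Statistics}, 49(1):393--410, 2021.

\bibitem{YSmean}
T. Yao and S. Sundaram. Robust online and distributed mean estimation under adversarial data corruption. arXiv:2209.09624, 2022.

\bibitem{YS}
T. Yao and S. Sundaram. Robust online covariance and sparse precision estimation under arbitrary data corruption. arXiv:2309.08884, 2023.

\bibitem{KP}
A.~B. Kock and D. Preinerstorfer. Winsorized mean estimation with heavy tails and adversarial contamination. Preprint, 2025.

\bibitem{CHH}
C. Cheng, C. Hu, and Y. Huang. Separate versus pooled winsorization in difference-in-differences: Bias, efficiency, and finite-sample guarantees. arXiv:2606.15097, 2026.

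\bibitem{OOR}
R.~I. Oliveira, P. Orenstein, and Z.~F. Rico. Finite-sample properties of the trimmed mean. arXiv:2501.03694, 2025.

\bibitem{catoni}
O. Catoni. Challenging the empirical mean and empirical variance: A deviation study. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 48(4):1148--1185, 2012.

\bibitem{bhatt}
S. Bhatt, G. Fang, P. Li, and G. Samorodnitsky. Minimax M-estimation under adversarial contamination. In \emph{International Conference on Machine Learning}, 2022.

\bibitem{WR}
H. Wang and A. Ramdas. Huber-robust confidence sequences. In \emph{International Conference on Artificial Intelligence and Statistics}, 2023. arXiv:2301.09573.

\bibitem{ville}
J. Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem{dalal}
O. Dalal and B. Rajaratnam. Sparse Gaussian graphical model estimation via alternating minimization. \emph{Biometrika}, 104(2):379--395, 2017.

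\bibitem{rolfs}
B. Rolfs, B. Rajaratnam, D. Guillot, I. Wong, and A. Maleki. Iterative thresholding algorithm for sparse inverse covariance estimation. In \emph{Advances in Neural Information Processing Systems}, 2012.

\end{thebibliography}

\appendix
\subsection{Proof of Theorem \ref{thm: main}}
We begin with a special case of Ville's inequality \cite{ville} and include its standard proof.

\begin{lemma}\label{lemma: ville}
Let $W_1,W_2,\ldots$ be i.i.d. positive random variables with finite mean $\nu$, and let $L>0$. With probability at least $1-e^{-L}$,
\[
\sum_{k=1}^t\log W_k\le(\nu-1)t+L,\quad\forall t\ge1.
\]
\end{lemma}

\emph{Proof:} Let $M_t=\prod_{k\le t}(W_k/\nu)$, and let $\tau$ be the first $t$ with $M_t>e^L$. For $t\le n$, independence gives
\[
\mathbb{E}[M_n\mathbf{1}_{\tau=t}]=\mathbb{E}[M_t\mathbf{1}_{\tau=t}]\ge e^L\,\mathbb{P}(\tau=t).
\]
Summing over $t\le n$ yields $1\ge e^L\,\mathbb{P}(\tau\le n)$ for every $n$. Thus $\mathbb{P}(\tau<\infty)\le e^{-L}$, and the claim follows from $\log\nu\le\nu-1$. \hfill$\blacksquare$

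\medskip
\emph{Normalization.} Fix $(i,j)$ and apply the increasing affine map
\[
s\mapsto\sqrt{\epsilon/2}\,(s-S^*_{ij})/\sigma_{S_{ij}},
\]
which commutes with sorting, trimming, and averaging. Let $z_k,\tilde z_k,\alpha,\beta$ be the images of $s_{ij,k},\tilde s_{ij,k},\alpha_{ij},\beta_{ij}$, and let $y_k=\phi_{\alpha,\beta}(\tilde z_k)$. Then $\mathbb{E}[z_k]=0$ and $\mathbb{E}[z_k^2]=\epsilon/2$, and \eqref{eqn: main} becomes $|\sum_{k\le t}y_k|\le11\epsilon t/4$.

Set $m=\epsilon t_0$, so that $m>12\log4>16$. For any rounding, the rank of $\alpha$ from the bottom and the rank of $\beta$ from the top both lie in $(m-1,m+2)$. We use nothing else about these ranks, and this property is preserved when the data are negated and $(\alpha,\beta)$ is replaced by $(-\beta,-\alpha)$. It therefore suffices to prove the upper bound on $\sum_{k\le t}y_k$ with probability at least $1-\delta/2$.

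Let $L=\log(6/\delta)$. Since $L\le\frac32\log(4/\delta)$, definition \eqref{eqn: epsilon} gives
\begin{equation}\label{eqn: slack}
\eta t+L\le\epsilon t/8,\quad\forall t\ge t_0.
\end{equation}

\emph{The good event.} Choose a quantile $q$ with
\[
\mathbb{P}(z_1<q)\le2\epsilon\le\mathbb{P}(z_1\le q).
\]
By Chebyshev's inequality, $\mathbb{P}(z_1>1)\le\epsilon/2$ and $\mathbb{P}(z_1\le1/2)\ge1-2\epsilon>2\epsilon$. The latter forces $q\le1/2$. Define three positive functions, whose means are bounded as shown:
\begin{align*}
u(z)&=2^{\mathbf{1}_{z>1}}, & \mathbb{E}[u(z_1)]&\le1+\epsilon/2,\\
v(z)&=2^{-\mathbf{1}_{z\le q}}, & \mathbb{E}[v(z_1)]&\le1-\epsilon,\\
w(z)&=1+z+z^2+\mathbf{1}_{z<q}, & \mathbb{E}[w(z_1)]&\le1+5\epsilon/2.
\end{align*}
With probability at least $1-3e^{-L}=1-\delta/2$, the conclusion of Lemma \ref{lemma: ville} holds for all three sequences $u(z_k)$, $v(z_k)$, and $w(z_k)$. This event depends only on the clean stream. We work on it from now on, and the rest of the proof is deterministic.

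\emph{The thresholds.} Among $\tilde z_1,\ldots,\tilde z_{t_0}$, let $N_+$ be the number of values above $1$, and let $N_-$ be the number of values at most $q$. Corruption changes each count by at most $\eta t_0$. The bounds for $u$ and $v$ at time $t_0$, with $\log 2<1$ and \eqref{eqn: slack}, therefore give
\begin{align*}
N_+\log2&\le m/2+L+\eta t_0\le5m/8,\\
N_-\log2&\ge m-L-\eta t_0\ge7m/8.
\end{align*}
Hence $N_+<0.91m<m-1$ and $N_->1.25m>m+2$. Comparing with the ranks of $\beta$ and $\alpha$, we obtain
\begin{equation}\label{eqn: thresholds}
\beta\le1\qquad\text{and}\qquad\alpha\le q.
\end{equation}

\emph{The pointwise comparison.} For every real $z$,
\begin{equation}\label{eqn: quadratic}
1+z+z^2\ge\max\{3/4,\;e^{\min(z,1)}\}.
\end{equation}
Indeed, the left-hand side equals $(z+1/2)^2+3/4$ and exceeds $3>e$ for $z>1$. By Taylor expansion, $e^z-1-z$ is at most $z^2/2$ for $z\le0$ and at most $(e-2)z^2$ for $0\le z\le1$.

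We now use \eqref{eqn: thresholds} and \eqref{eqn: quadratic} to compare $e^{y_k}$ with $w(z_k)$.
\begin{itemize}
\item If $\tilde z_k=z_k\ge q$, then $y_k\le\min(z_k,1)$, so $e^{y_k}\le w(z_k)$.
\item If $\tilde z_k=z_k<q$, then $y_k\le q\le1/2$, so $e^{y_k}<7/4\le w(z_k)$.
\item If $\tilde z_k\ne z_k$, then $y_k\le1$, so $e^{y_k}<3\le4w(z_k)$.
\end{itemize}
By \eqref{eqn: budget}, the last case occurs for at most $\eta t$ indices $k\le t$. Taking logarithms and using the bound for $w$ and then \eqref{eqn: slack}, we conclude that for all $t\ge t_0$,
\begin{align*}
\sum_{k=1}^ty_k&\le\sum_{k=1}^t\log w(z_k)+\eta t\log4\\
&\le\frac52\epsilon t+2(L+\eta t)\le\frac{11}{4}\epsilon t.
\end{align*}
This proves Theorem \ref{thm: main}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm: dual}}
The scalar function
\[
\mathcal{C}_\lambda(x-s)+s=\min(\max(x,s-\lambda),s+\lambda)
\]
is $1$-Lipschitz in each of $x$ and $s$. Let $D_t=\Gamma_t-\Gamma^*$, so that $\Gamma_t^{-1}-(\Gamma^*)^{-1}=-\Gamma_t^{-1}D_t(\Gamma^*)^{-1}$. Subtracting the fixed-point equation for $\Gamma^*$ from \eqref{eqn: dual} gives
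\[
\|D_{t+1}\|_F\le\|E_t\|_F+\|\hat S_{t+1}-S^*\|_F,
\]
where $E_t=D_t-\zeta\Gamma_t^{-1}D_t(\Gamma^*)^{-1}$.

Write $\Gamma_t=U\,\mathrm{diag}(\gamma_i)\,U^T$ and $\Gamma^*=V\,\mathrm{diag}(\gamma_j^*)\,V^T$ with $U$ and $V$ orthogonal. Then
\[
(U^TE_tV)_{ij}=\left(1-\frac{\zeta}{\gamma_i\gamma_j^*}\right)(U^TD_tV)_{ij}.
\]
Since $\gamma_i\gamma_j^*\in[a^2,b^2]$, each multiplier has absolute value at most $r$. Thus $\|E_t\|_F\le r\|D_t\|_F$, and iterating from $t_0$ gives \eqref{eqn: dual bound}. \hfill$\blacksquare$

\end{document}
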